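# Reliable Inductive Inference: Exact Trade-offs and the Limits of Characterization

Claude

*Autonomous unpublished manuscript*

We determine when a team of EX- or BC-machines with anomalies can be simulated by team, frequency, or probabilistic inference with anomalies. The answer is the same with and without reliability, on every set containing the recursive functions, and each separation is witnessed by an effectively closed class of predicates. In particular, the anomaly hierarchy for reliable BC-inference is strict, which answers the main question left by Kinber and Zeugmann (1991). In contrast, reliability on all total functions changes the logical complexity of learnability. For frequencies and probabilities at most 1/2 it becomes $\Pi^1_1$-complete, even for classes of predicates. Hence these types have no characterization by an arithmetical condition on a general recursive operator. For reliable EX-frequency identification without anomalies we give a complexity theoretic characterization by partial operators instead.

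## 1. INTRODUCTION

An inductive inference machine reads the values of a function and tries to find a program for it in the limit (cf. Gold, 1965). The machine is reliable if it also reports failure: on a function it does not identify, it sends infinitely many error messages (cf. Blum and Blum, 1975; Minicozzi, 1976). Kinber and Zeugmann (1991) extended this notion to behaviorally correct, frequency, and probabilistic inference. They showed that reliable frequency identification coincides with one-sided error probabilistic inference and forms an infinite hierarchy.

Their work leads to two general questions. The first is how much of the ordinary theory survives when machines must report failure. Without reliability, Smith (1982) and Daley (1983) found the exact rate at which anomalies can be exchanged for team members. Their lower bounds do not carry over directly, since a reliable machine has obligations on functions outside the class to be learned. Kinber and Zeugmann proved several reliable separations by separate constructions. They singled out the strictness of the reliable BC anomaly hierarchy as their most interesting open problem.

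Theorem 1 answers the first question for every comparison of a team type with a team, frequency, or probabilistic type. On any set containing the recursive functions, reliability changes none of these inclusions. One construction yields all the separations. It settles the BC anomaly problem and contains Theorems 9, 12, and 14 of Kinber and Zeugmann (1991) as special cases.

The second question is how the reliably identifiable classes can be described. Many identification types have been characterized by complexity bounds or by numberings (cf. Blum and Blum, 1975; Wiehagen, 1978; Zeugmann and Zilles, 2008; Zeugmann, 2020). Kinber and Zeugmann asked for a complexity theoretic characterization of reliable frequency identification.

Theorem 4 and Corollary 5 show that the customary forms of characterization are impossible when reliability on all total functions is required and the frequency is at most 1/2. On predicates those forms yield arithmetical conditions, whereas the property to be characterized is $\Pi^1_1$-complete. Theorem 6 gives a characterization of a different form for EX-frequency identification without anomalies. Along the way, Theorem 3 separates reliability on the recursive functions from reliability on the total functions for every type considered here. This too had been left open for frequencies at most 1/2.

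The closest later work known to us is that of Ott and Stephan (2002), who characterized the bounded, totally reliably BC-learnable classes by families of recursive trees. That result concerns one machine and no anomalies. Case *et al.* (1994) studied reliable machines for explanatory inference. Beros (2014) classified index sets of learnability for standard criteria of language learning, and all of those are arithmetical.

A table of the trade-offs appears at the end of the paper.

## 2. BASIC DEFINITIONS AND NOTATIONS

For recursion theory we refer to Rogers (1967). We write $\mathbb{TF}$ for the total functions on $\mathbb N$ and $\mathbb R$ for the recursive ones. A *predicate* is a total $\{0,1\}$-valued function. We fix an acceptable programming system $\varphi$ with a complexity measure $\Phi$.

For $a\in\mathbb N$, the notation $\varphi_i=_a f$ means that $\varphi_i$ is undefined or different from $f$ on at most $a$ arguments. For $a=*$, finitely many such arguments are allowed. A *convergent error* of $i$ on $f$ is an argument on which $\varphi_i$ is defined and differs from $f$. The *amalgamation* of finitely many programs runs them in parallel and returns the first value found.

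We identify functions with their sequences of values and put $f[t]=f(0)\cdots f(t-1)$. For strings of equal length, $\operatorname{dist}$ is the number of positions where they differ. A *tree* is a nonempty set of strings closed under prefixes, and $[B]$ is the set of infinite paths of the tree $B$. A *closed class* always means a class $[B]$ for a recursive binary tree $B$.

An inductive inference machine (IIM) is a total recursive map from strings to programs. A probabilistic IIM $M$ also reads an infinite sequence $S$ of flips of a fair coin with finitely many sides. It halts for every $S$, and $M^S$ denotes the resulting map.

DEFINITION 1. Let $a\in\mathbb N\cup\{*\}$. An IIM $M$ *$\mathrm{EX}^a$-identifies* $f$ iff $M(f[t])$ converges to a program $i$ with $\varphi_i=_a f$. It *$\mathrm{BC}^a$-identifies* $f$ iff $\varphi_{M(f[t])}=_a f$ for almost all $t$.

DEFINITION 2 (cf. Podnieks, 1974; Smith, 1982; Pitt, 1989). Let $X\in\{\mathrm{EX},\mathrm{BC}\}$, $n\ge1$, and $0<p\le1$.

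(1) $U\in X^a_{\rm team}(n)$ iff there are $n$ IIMs such that each $f\in U$ is $X^a$-identified by one of them.

(2) $U\in X^a_{\rm prob}(p)$ iff some probabilistic IIM $X^a$-identifies each $f\in U$ with probability at least $p$.

(3) $U\in\mathrm{BC}^a_{\rm freq}(p)$ iff there is an IIM $M$ such that, for each $f\in U$, the set $\{t:\varphi_{M(f[t])}=_af\}$ has lower density at least $p$.

(4) $U\in\mathrm{EX}^a_{\rm freq}(p)$ iff there is an IIM $M$ such that, for each $f\in U$, the set $\{t:M(f[t])=i\}$ has lower density at least $p$ for some $i$ with $\varphi_i=_af$.

We call these collections *types*. The *size* of a type is $n$ in (1) and $\lfloor1/p\rfloor$ otherwise. We write $X^a$ for $X^a_{\rm team}(1)$ and omit the superscript 0. A class belonging to any type consists of recursive functions. Letting the members of a team answer in turn, or choosing one at random, shows that $X^a_{\rm team}(m)$ is contained in every $X^a$-type of size $m$.

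It is convenient to separate the error messages from the hypotheses.

DEFINITION 3. A *monitor* is a recursive set $E$ of strings. Put
$$\operatorname{Acc}(E)=\{f\in\mathbb{TF}: f[t]\in E\text{ for only finitely many }t\}.$$
Let $J$ be a type and $\mathbb R\subseteq\mathfrak M\subseteq\mathbb{TF}$. Then $U\in\mathfrak M\text{-R}J$ iff there is a monitor $E$ such that
$$U\subseteq\operatorname{Acc}(E)\cap\mathfrak M\quad\text{and}\quad\operatorname{Acc}(E)\cap\mathfrak M\in J.$$

For the types treated by Kinber and Zeugmann (1991) this is their notion. Given one of their machines, let $E$ contain the strings on which it sends an error message. For a probabilistic machine use a fixed recursive coin sequence, and for an $\mathrm{EX}^a$-machine count mind changes as error messages. Conversely, attach the messages of $E$ to a machine for $\operatorname{Acc}(E)\cap\mathfrak M$. An $\mathrm{EX}^a$-machine can send a message by answering, at that one step, with its previous output plus one.

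Throughout, $\mathbb R\subseteq\mathfrak M\subseteq\mathbb{TF}$.

## 3. RESULTS

### 3.1. *Simulations*

We use the following published results.

PROPOSITION 1.

(1) $\mathbb R\in\mathrm{BC}^*$ (Harrington) *and* $\mathrm{EX}^*\subseteq\mathrm{BC}$ (for both, cf. Case and Smith, 1983).

(2) $X^a\subseteq X^b_{\rm team}(1+\lfloor a/(b+1)\rfloor)$ *for* $a,b\in\mathbb N$ (Smith, 1982, for EX; Daley, 1983, for BC).

(3) $\mathrm{BC}_{\rm freq}(p)=\mathrm{BC}_{\rm prob}(p)=\mathrm{BC}_{\rm team}(\lfloor1/p\rfloor)$ (Pitt, 1989).

PROPOSITION 2. *Let $I$ and $J$ be types.*

(1) *If $I\subseteq J$, then $\mathfrak M\text{-R}I\subseteq\mathfrak M\text{-R}J$.*

(2) $\mathbb{TF}\text{-R}I\subseteq\mathfrak M\text{-R}I\subseteq I$.

(3) *Every closed class in $I$ belongs to $\mathbb{TF}\text{-R}I$.*

*Proof.* Parts (1) and (2) follow from Definition 3, since types are closed under subclasses. For (3), the complement $E$ of a recursive tree $B$ satisfies $\operatorname{Acc}(E)=[B]$. Q.E.D.

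Call an IIM *careful* if, whenever it converges on a total function, its final program has no convergent error on that function. Any IIM can be made careful without losing a function it $\mathrm{EX}^b$-identifies. On $f[t]$, patch into the current hypothesis the correct values at all convergent errors below $t$ found within $t$ steps, using a one-to-one patching function. The same can be done in each run of a probabilistic IIM.

The next proposition is proved by Pitt's (1989) method. We include the argument to cover all anomaly bounds.

PROPOSITION 3. *For $b\in\mathbb N\cup\{*\}$, every $\mathrm{EX}^b$-type of size $m$ equals $\mathrm{EX}^b_{\rm team}(m)$.*

*Proof.* Let $\delta=1/(m+1)<p$. Consider first a frequency machine. At any time, at most $m$ programs make up more than the fraction $\delta$ of its outputs so far. Assign each of them to its own team member for as long as it stays above this threshold. A successful program eventually keeps its member forever.

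Now let a careful probabilistic IIM identify $f$ with probability at least $p$. Let $\pi_t$ be the probability of no mind change after $f[t]$, and let $\pi=\lim_t\pi_t\ge p$. Choose $r\in\{1,\dots,m\}$ with $r\delta<\pi\le(r+1)\delta$.

Each $\pi_t$ can be approximated from above using $f$. So member $r$ can find in the limit the least $t$ with $\pi_t\ge r\delta$. There are finitely many possible hypotheses on $f[t]$, and member $r$ amalgamates those that have not shown a convergent error. The runs that converge only later have probability at most $\delta<p$. Hence the final program of some successful run is among those retained. The limiting amalgamation extends it and has no convergent error. Q.E.D.

### 3.2. *Hierarchy Results*

For $a,b\in\mathbb N$ put $q(a,b)=1+\lfloor a/(b+1)\rfloor$. Put $q(*,b)=\infty$ for $b\in\mathbb N$, and $q(a,*)=1$ for all $a\in\mathbb N\cup\{*\}$.

THEOREM 1. *Let $X,Y\in\{\mathrm{EX},\mathrm{BC}\}$ and $a,b\in\mathbb N\cup\{*\}$. Let $I=X^a_{\rm team}(n)$, and let $J$ be a team, frequency, or probabilistic $Y^b$-type of size $m$. For $\mathbb R\subseteq\mathfrak M\subseteq\mathbb{TF}$ the following are equivalent.*

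(1) $I\subseteq J$.

(2) $\mathfrak M\text{-R}I\subseteq\mathfrak M\text{-R}J$.

(3) *Every closed class in $I$ belongs to $J$.*

(4) *At least one of the following holds:*

- $Y=\mathrm{BC}$ *and* $b=*$;
- $X=\mathrm{EX}$, $Y=\mathrm{BC}$, *and* $m\ge n$;
- $X=Y$ *and* $m\ge n\,q(a,b)$.

Proposition 1, applied to each team member, gives (4) ⇒ (1). Proposition 2 gives (1) ⇒ (2) ⇒ (3). It remains to find a closed class in $I\setminus J$ whenever (4) fails.

We build each diagonal function through approximations that stay within a fixed distance of it. The predicates near all the approximations then form a closed class of finite variants of the diagonal function, and this is what provides reliability. Two ingredients are familiar. Spoiling a hypothesis on $b+1$ arguments comes from Case and Smith (1983), and measuring an opponent by thresholds of weight comes from Pitt (1989).

*The construction.* Fix $c,d\ge1$ and a recursively enumerable relation $G_e(r,s,v)$, called the *test*. Informally, it says that the string $v$ does $r$ units of damage to opponent $e$ after time $s$. The construction is uniform in $e$, and we usually suppress this index.

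For $t>e$ we define a binary string $w_t$ of length $t$ and a *level* $\lambda_t\in\{0,\dots,d\}$. We start with $w_{e+1}=1^e0$. For $1\le r\le d$, let $s_r(t)=u+1$, where $u$ is the last step before $t$ with $\lambda_u\ge r$. If there is no such step, let $s_r(t)=e+1$.

Level $r$ may change values only inside a window $A_r(t)\subseteq[s_r(t),t)$. The construction comes in two versions.

- *Wide windows:* $A_r(t)=[s_r(t),t)$.
- *Narrow windows:* $A_r(t)=\{u+1,\dots,u+c\}\cap[0,t)$, where $u$ is the first step in $[s_r(t),t)$ of level $r-1$. If there is no such step, the window is empty.

An *$r$-variant* of $w_t$ is a binary string of length $t$ that differs from $w_t$ in at most $c$ positions, all in $A_r(t)$.

*Step $t$.* Look for the largest $r\in\{1,\dots,d\}$ such that some $r$-variant $v$ of $w_t$ has a prefix $v'$ for which $G(r,s_r(t),v')$ is verified within $t$ steps. If there is one, take the least such $v$ and set $\lambda_t=r$ and $w_{t+1}=v0$. Otherwise set $\lambda_t=0$ and $w_{t+1}=w_t0$.

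Let $\rho$ be the largest level that occurs infinitely often. Let $t_0>e$ be least such that $\lambda_t\le\rho$ for all $t\ge t_0$. If $\rho<d$, then for $t\ge t_0$ we have $s_{\rho+1}(t)=t_0$, and the windows $A_{\rho+1}(t)$ increase with $t$. We denote their union by $A$.

LEMMA 1.

(a) *If step $u'$ changes position $x$, then $\lambda_{u'}>\lambda_u$ whenever $x\le u<u'$.*

(b) *The strings $w_t$ converge pointwise to a predicate $f=f_e$, and $\operatorname{dist}(w_t,f[t])\le cd$ for all $t>e$.*

(c) *Suppose $\rho\ge1$. For every step $u\ge t_0$ of level $\rho$, some prefix $v$ of $f[u]$ satisfies $G(\rho,s_\rho(u),v)$. Here $s_\rho(u)\ge t_0$, and $s_\rho(u)$ tends to infinity with $u$.*

(d) *Suppose $\rho<d$. If a predicate $g$ differs from $f$ in at most $c$ positions, all in $A$, then no prefix $v$ of $g$ satisfies $G(\rho+1,t_0,v)$.*

*Proof.* (a) Let $r=\lambda_{u'}$. Since $s_r(u')\le x$, no step in $[x,u')$ has level $r$ or more.

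(b) By (a), the steps from $t$ on that change a position below $t$ have strictly increasing positive levels. So there are at most $d$ of them, and each changes at most $c$ positions.

(c) By (a), no later step changes $w_{u+1}$, so this string is a prefix of $f$. The assertions now follow from the definitions of step $u$ and of $s_\rho$.

(d) Suppose $v$ is such a prefix. For large $t$, the string $w_t$ extends $f[|v|]$. Replacing this prefix by $v$ then gives a $(\rho+1)$-variant of $w_t$, and the test has been verified. Thus $\lambda_t>\rho$, a contradiction. Q.E.D.

Let $P$ consist of $1^\infty$ and, for each $e$, all predicates $g$ extending $1^e0$ such that
$$\operatorname{dist}(g[t],w_t)\le cd\qquad\text{for all }t>e,$$
where the $w_t$ are the strings constructed for $e$. Then $P$ is a closed class, and it contains every $f_e$ by Lemma 1(b). Every $g\in P$ extending $1^e0$ differs from $f_e$ in at most $cd$ positions, because the $w_t$ converge to $f_e$.

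The identifiability of $P$ does not depend on the test.

LEMMA 2. *Let $a\in\mathbb N$ and $n(1+\lfloor a/c\rfloor)>d$. Then $P\in\mathrm{BC}^a_{\rm team}(n)$. If the windows are narrow, or if $a=0$, then $P\in\mathrm{EX}^a_{\rm team}(n)$.*

*Proof.* Let $k=\lfloor a/c\rfloor$, and label the team members by
$$\ell=0,\ k+1,\ \dots,\ (n-1)(k+1).$$
All members output a fixed program for $1^\infty$ until they see a zero, which tells them $e$. Let the input be $g\in P$, extending $1^e0$. Some label satisfies $\ell\le\rho\le\ell+k$. We show that this member succeeds.

*The BC case.* On $g[t]$, member $\ell$ outputs the following program. For $x<t$, return $g(x)$. For $x\ge t$, find the first step $u\ge x$ with
$$\lambda_u\ge\max\{\ell,\lambda_t,\dots,\lambda_x\},$$
and return $w_{u+1}(x)$.

Let $t\ge t_0$ lie beyond all differences between $g$ and $f$. The maximum above is at most $\rho$, so the program is total. If it errs at $x$, then some step $u'>u$ changes position $x$. By Lemma 1(a) and the choice of $u$, the level $\lambda_{u'}$ exceeds $\ell$ and the levels of all steps in $[t,u')$. At most $\rho-\ell\le k$ steps $u'\ge t$ have this property. Hence the program makes at most $kc\le a$ errors.

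*The EX case.* Define a partial recursive function $\eta$ extending $1^e0$ as follows. For $x>e$, search for the first step $u\ge x$ such that $\lambda_u\ge\ell$ and
$$x\notin A_r(u+1)\qquad\text{whenever }\ell<r\le\min(\ell+k,d).$$
If it is found, put $\eta(x)=w_{u+1}(x)$.

We claim that $\eta(x)=f(x)$ whenever $x\ge t_0$ and $\eta(x)$ is defined. Otherwise some step $u'>u$ changes $x$. By Lemma 1(a), its level $r$ satisfies $\ell<r\le\rho\le\ell+k$. This is impossible if $k=0$, so we may assume that the windows are narrow. Since $x\in A_r(u')$ and $x\le u<u'$, we have $s_r(u+1)=s_r(u')$, and the step that fixed this window precedes $x$. Therefore
$$A_r(u+1)=A_r(u')\cap[0,u+1).$$
This set contains $x$, contrary to the choice of $u$.

Next, $\eta$ is undefined on at most $kc$ arguments. Indeed, given finitely many such arguments, take a step $u$ of level at least $\ell$ beyond all of them. They all lie in the union of at most $k$ narrow windows $A_r(u+1)$.

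Thus $\eta$ has finitely many convergent errors on $g$ and at most $a$ undefined values. Member $\ell$ outputs a program for $\eta$ and patches the convergent errors as it finds them. Q.E.D.

We now choose the tests.

LEMMA 3. *Let $b\in\mathbb N$ and $c=b+1$, and use wide windows. There is a test for which $P$ belongs to no $\mathrm{BC}^b$-type of size $d$.*

*Proof.* Put $\delta=1/(d+1)$. It suffices to defeat every frequency or probability $p>\delta$, since a team of $d$ machines achieves frequency $1/d$.

Say that a string $v$ *refutes* a program if the program converges to a value other than $v(x)$ for at least $c$ arguments $x<|v|$. Let $e$ range over descriptions of deterministic and probabilistic machines, including partial ones, and let $M$ be the machine described by $e$.

- If $M$ is deterministic, $G(r,s,v)$ says that there is an $L$ with $s\le L\le|v|$ such that $v$ refutes $M(v[t])$ for more than $r\delta L$ numbers $t<L$.
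- If $M$ is probabilistic, $G(r,s,v)$ says that, with probability greater than $r\delta$, the string $v$ refutes $M^S(v[t])$ for some $t$ with $s\le t\le|v|$.

Both conditions are recursively enumerable. Suppose that $M$ identifies $f=f_e$ with frequency or probability $p>\delta$. Call a program $i$ *good* if $\varphi_i=_bf$, and *bad* if it has at least $c$ convergent errors on $f$. No program is both.

Let $g_z$ be $f$ with the values at $z,\dots,z+c-1$ complemented. The string $g_z[z+c]$ refutes every program that is refuted by $f[z]$. It also refutes every program that agrees with $f$ from $z$ on. So it refutes any given good or bad program once $z$ is large enough.

*Case 1: frequency.* By Lemma 1(c), there are arbitrarily large $L$ such that at least $\rho\delta L$ of the first $L$ hypotheses on $f$ are bad. This is trivially true for $\rho=0$ as well. For all large $L$, more than $\delta L$ of them are good. So for some $L\ge t_0$, more than $(\rho+1)\delta L$ of them are good or bad. In particular, $\rho<d$.

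For large $z\ge L$, the machine produces these same hypotheses on $g_z$, and $g_z[z+c]$ refutes all the good and bad ones. Hence $G(\rho+1,t_0,g_z[z+c])$ holds. Since $A=[t_0,\infty)$, this contradicts Lemma 1(d).

*Case 2: probability.* By Lemma 1(c), for every $s$ the probability of a bad hypothesis at some time $t\ge s$ is at least $\rho\delta$. So the runs with infinitely many bad hypotheses have probability at least $\rho\delta$. They are disjoint from the successful runs. The two sets together have probability greater than $(\rho+1)\delta$, and hence $\rho<d$.

Let $C_z$ be the set of coin sequences for which some hypothesis issued at a time in $[t_0,z]$ is refuted by $f[z]$ or agrees with $f$ from $z$ on. The sets $C_z$ increase, and their union contains both sets of runs just considered. Thus some $C_z$ with $z\ge t_0$ has probability greater than $(\rho+1)\delta$. Then $G(\rho+1,t_0,g_z[z+c])$ holds, again contradicting Lemma 1(d). Q.E.D.

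LEMMA 4. *Let $b\in\mathbb N$ and $c=b+1$, and use narrow windows. There is a test for which $P\notin\mathrm{EX}^b_{\rm team}(d)$.*

*Proof.* Let $e$ describe a tuple $(M_1,\dots,M_d)$ of possibly partial machines. Say that $M_j$ *changes on $v$ after $s$* if $M_j(v[t])$ and $M_j(v[t+1])$ are defined and different for some $t$ with $s\le t<|v|$. Let $G(r,s,v)$ say that at least $r$ of the machines change on $v$ after $s$.

Suppose that $e$ describes a team of careful IIMs and that $M_j$ $\mathrm{EX}^b$-identifies $f=f_e$. By Lemma 1(c), at least $\rho$ machines diverge on $f$. Since $M_j$ converges, $\rho<d$.

Let $u\ge t_0$ be the first step of level $\rho$, so that $A=\{u+1,\dots,u+c\}$. By Lemma 1(c), there is a set $H$ of $\rho$ machines that change on $f[u]$ after $t_0$. If $\rho=0$, take $H=\emptyset$. By Lemma 1(d) with $g=f$, no other machine ever changes on $f$ after $t_0$. So $H$ is exactly the set of diverging machines. Therefore $M_j\notin H$, and $i=M_j(f[t_0])$ is its final program.

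Since $A$ has $b+1$ elements, $\varphi_i(x)=f(x)$ for some $x\in A$. Let $g$ be $f$ with the value at $x$ complemented. Then $g$ extends $f[u]$, and $i$ has a convergent error on $g$. Being careful, $M_j$ changes on $g$ after $t_0$. So do the machines in $H$. Hence some prefix $v$ of $g$ satisfies $G(\rho+1,t_0,v)$, contradicting Lemma 1(d). Q.E.D.

*Proof of Theorem 1, concluded.* Assume that (4) fails, and put $d=m$. If $X=Y$, $a=*$, and $b$ is finite, replace $a$ by a number so large that (4) still fails. This only shrinks $I$.

*Case 1: $Y=\mathrm{BC}$.* Then $b$ is finite. Take $P$ from Lemma 3, so that $P\notin J$. If $X=\mathrm{EX}$, then $n>d$, and Lemma 2 gives $P\in\mathrm{EX}_{\rm team}(n)\subseteq I$. If $X=\mathrm{BC}$, then $n\,q(a,b)>d$, and Lemma 2 again gives $P\in I$.

In the remaining cases $J=\mathrm{EX}^b_{\rm team}(m)$, by Proposition 3.

*Case 2: $X=Y=\mathrm{EX}$.* If $b$ is finite, take $P$ from Lemma 4 and apply Lemma 2. If $b=*$, then $m<n$ and $J\subseteq\mathrm{BC}_{\rm team}(m)$, so Case 1 provides the class.

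*Case 3: $X=\mathrm{BC}$ and $Y=\mathrm{EX}$.* Lemma 4 with $c=1$ gives a closed class $P\notin\mathrm{EX}_{\rm team}(m)$. By Lemma 2, $P\in\mathrm{EX}^m\subseteq\mathrm{BC}$. For $g\in P$ put $g'(\langle x,y\rangle)=g(x)$. The class $P'=\{g':g\in P\}$ is closed and belongs to $\mathrm{BC}\subseteq I$.

Suppose that $P'\in\mathrm{EX}^*_{\rm team}(m)$. On input $g$, run this team on $g'$. Replace each hypothesis $i$ by a program that, on $x$, returns the first value found among the $\varphi_i(\langle x,y\rangle)$, $y\in\mathbb N$. If $\varphi_i=_*g'$, the new program computes a total finite variant of $g$. Making the machines careful gives $P\in\mathrm{EX}_{\rm team}(m)$, a contradiction. Hence $P'\notin J$. Q.E.D.

COROLLARY 2. *Let $a\in\mathbb N$ and $0<p\le1$.*

(1) $\mathbb{TF}\text{-RBC}^{a+1}\not\subseteq\mathrm{BC}^a$. *Hence $\mathfrak M\text{-RBC}^a\subsetneq\mathfrak M\text{-RBC}^{a+1}$.*

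(2) $\mathbb{TF}\text{-RBC}^a\not\subseteq\mathrm{BC}_{\rm team}(a)$ *for $a\ge1$.*

(3) $\mathfrak M\text{-RBC}^a_{\rm freq}(p)\subsetneq\mathfrak M\text{-RBC}^{a+1}_{\rm freq}(p)$, *and likewise for probability $p$.*

*Proof.* We have $q(a+1,a)=2$ and $q(a,0)=a+1$. Apply Theorem 1 and Proposition 2, taking $n=m=\lfloor1/p\rfloor$ in (3). Q.E.D.

Part (2) is the BC-analogue of their Theorem 12 that Kinber and Zeugmann asked for.

### 3.3. *Reliability on All Total Functions*

To be reliable on $\mathbb{TF}$, a machine must reject every nonrecursive function. The next lemma produces classes that are easy to learn but force a monitor to accept a copy of a prescribed closed class. It refines the search for error messages in Theorem 15 of Kinber and Zeugmann (1991).

For $z\in\mathbb N$, let $U_z$ be the class of all predicates among the partial functions $x\mapsto\varphi_z(\langle e,x\rangle)$, $e\in\mathbb N$.

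LEMMA 5. *From a recursive binary tree $B$ one can compute an index $z$ of a class $V_B=U_z$ with the following properties.*

(a) $V_B\cup\{1^\infty\}\in\mathrm{EX}$.

(b) *$V_B$ is contained in a closed class $P_B$, each member of which lies in $V_B\cup\{1^\infty\}$ or has the form $\sigma h$ with $\sigma$ a string and $h\in[B]$.*

(c) *If $E$ is a monitor and $V_B\subseteq\operatorname{Acc}(E)$, then there is a string $\sigma$ such that $\sigma h\in\operatorname{Acc}(E)$ for all $h\in[B]$.*

*Proof.* Let $W_e$ be the $e$th recursively enumerable set of strings. For each $e$ we define strings $\sigma_t$, $t>e$, with $|\sigma_t|\le t$. Start with $\sigma_{e+1}=1^e0$.

At step $t$, look for a string $\sigma_t\beta$ of length $t$, with $\beta\in B$, that has a prefix longer than $\sigma_t$ enumerated into $W_e$ within $t$ steps. If there is one, let $\sigma_{t+1}$ be the least such string. Otherwise let $\sigma_{t+1}=\sigma_t$. The union $\psi_e$ of these strings is partial recursive, uniformly in $e$ and $B$. Let $V_B$ consist of the total $\psi_e$.

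(a) Guess $1^\infty$ until a prefix $1^e0$ appears, and then guess $\psi_e$.

(b) Let $P_B$ consist of $1^\infty$ and, for each $e$, the predicates $g$ such that for all $t>e$ the string $g[t]$ has the form $\sigma_t\beta$ with $\beta\in B$. This is a closed class.

Suppose $\psi_e$ is total. Given $t$, let $t'\ge t$ be the first step at which $\sigma_{t'+1}\ne\sigma_t$. Then $\psi_e[t']=\sigma_t\beta$ for some $\beta\in B$, and so $\psi_e[t]$ has the required form. Thus $V_B\subseteq P_B$.

Conversely, a member of $P_B$ extending $1^e0$ extends every $\sigma_t$. It equals $\psi_e$ if these strings grow without bound. If they stabilize at $\sigma$, it has the form $\sigma h$ with $h\in[B]$.

(c) Let $E=W_e$. If $\psi_e$ were total, it would belong to $V_B$ and have infinitely many prefixes in $E$. So the strings $\sigma_t$ stabilize at some $\sigma$. For $h\in[B]$, no prefix of $\sigma h$ longer than $\sigma$ lies in $E$, since the search would eventually find it. Q.E.D.

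Fix an infinite recursive binary tree $Q$ without recursive paths. Such a tree exists by a theorem of Kleene (cf. Rogers, 1967).

THEOREM 3. *$\mathbb R\text{-REX}\not\subseteq\mathbb{TF}\text{-RBC}^*$. Consequently, $\mathbb{TF}\text{-R}J\subsetneq\mathbb R\text{-R}J$ for every type $J$.*

*Proof.* By Lemma 5(a) and (b), $P_Q\cap\mathbb R\in\mathrm{EX}$. A monitor accepting exactly $P_Q$ therefore shows that $V_Q\in\mathbb R\text{-REX}$. By Lemma 5(c), every monitor accepting $V_Q$ accepts a nonrecursive function. Hence $V_Q\notin\mathbb{TF}\text{-RBC}^*$. The consequence follows from Proposition 2, since $\mathrm{EX}\subseteq J\subseteq\mathrm{BC}^*$. Q.E.D.

With frequency 1/2, a second team member is available for the functions that are zero almost everywhere. Closed classes of such functions can encode arbitrary well-founded recursive trees. This leads to our second main result.

THEOREM 4. *Let $\mathcal J$ be any collection of classes with*
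$$\mathbb{TF}\text{-REX}_{\rm freq}(1/2)\subseteq\mathcal J\subseteq\mathbb{TF}\text{-RBC}^*.$$
*Then $\{z:U_z\in\mathcal J\}$ is $\Pi^1_1$-hard. If $\mathcal J=\mathbb{TF}\text{-R}J$ for a type $J$ of size at least 2, this set is $\Pi^1_1$-complete.*

*Proof.* There is a uniformly recursive sequence of trees over $\mathbb N$ for which having no infinite path is $\Pi^1_1$-complete (cf. Rogers, 1967, Chap. 16). Let $T$ be one of these trees.

Let $T'$ consist of the strings $(2x_1+y_1,\dots,2x_l+y_l)$ with $(x_1,\dots,x_l)\in T$ and $(y_1,\dots,y_l)\in Q$. Then $T'$ has a path iff $T$ has one, and $T'$ has no recursive path.

We use the standard binary coding of $T'$. Let $B$ be the set of all prefixes of the predicates
$$0^{k_1}1\,0^{k_2}1\cdots0^{k_l}1\,0^\infty,\qquad(k_1,\dots,k_l)\in T',\quad l\ge0.$$
This tree is recursive, uniformly in $T$. Its paths with infinitely many ones are exactly the codes of the paths of $T'$.

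Suppose $T$ has no path. By Lemma 5(b), every member of $P_B$ lies in $V_B\cup\{1^\infty\}$ or is zero almost everywhere. One machine identifies the functions of the first kind and another those of the second. Thus $P_B\in\mathrm{EX}_{\rm team}(2)$. By Proposition 2, $V_B\in\mathbb{TF}\text{-REX}_{\rm freq}(1/2)$.

Suppose $T$ has a path. Then $B$ has a nonrecursive path, and Lemma 5(c) gives $V_B\notin\mathbb{TF}\text{-RBC}^*$.

Since an index of $V_B$ is computed from $T$, hardness follows.

For the upper bound, $U_z\in\mathbb{TF}\text{-R}J$ says that there are indices of a monitor $E$ and of a machine or team such that $U_z\subseteq\operatorname{Acc}(E)$ and every $f\in\operatorname{Acc}(E)$ is identified. Apart from the universal quantifier over $f$, all conditions are arithmetical. This includes probabilistic identification, because the measure of a set arithmetical in $f$ is uniformly arithmetical in $f$, and we may take $p$ rational whenever $J$ equals a type with a rational parameter.

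For an arbitrary real $p$, the set $\{r\in\mathbb Q:r<p\}$ could enter this definition as a parameter. By Propositions 1 and 3, that can happen only for $\mathrm{BC}^b$-types with $0<b<\infty$. For those types the completeness assertion is therefore restricted to rational $p$. Hardness, which is all we use below, holds without this restriction. Q.E.D.

A *recursive operator* is an oracle algorithm $O$ that maps each $f\in\mathbb{TF}$ to a partial function $O(f)$. It is *general recursive* if $O(f)$ is always total. Blum and Blum (1975) described reliable EX-identification through complexity bounds given by such operators. No description of this form exists for frequencies at most 1/2.

COROLLARY 5. *Let $\mathbb{TF}\text{-REX}_{\rm freq}(1/2)\subseteq\mathcal J\subseteq\mathbb{TF}\text{-RBC}^*$. There is no arithmetical, or even $\Sigma^1_1$, relation $C$ such that, for all classes $U$ of recursive predicates,*
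$$U\in\mathcal J\iff\text{some general recursive operator }O\text{ satisfies }C(f,O(f))\text{ for all }f\in U.$$

*Proof.* If an operator $O$ is total on all predicates, then $f\mapsto O(\min(f,1))$ is general recursive and agrees with $O$ on predicates. So on the right-hand side we may quantify instead over operators that are total on all predicates. By König's lemma, this is a $\Pi^0_2$ property of an index.

The $\Sigma^1_1$ relations are closed under number quantifiers. Hence, for $U=U_z$, the right-hand side is $\Sigma^1_1$ in $z$. This contradicts the hardness assertion of Theorem 4. Q.E.D.

Finitely many general recursive operators can be paired into one, so allowing several does not help. Theorem 4 likewise excludes every characterization that asks for a numbering of a superclass of $U$ with arithmetical properties.

### 3.4. *A Complexity Theoretic Characterization*

By Corollary 5, a characterization needs a stronger promise about its operators than totality. For EX-frequency identification it suffices to promise that one of several partial resource bounds is total and keeps program size bounded.

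Let $K(f[y],t)$ be the least $i$ such that $\Phi_i(x)\le t$ and $\varphi_i(x)=f(x)$ for all $x<y$. If there is none, let it be $\infty$. The relation $K(f[y],t)\le k$ is decidable. In the theorem below, the operators $T_r$ bound time and the operators $S_r$ bound program size.

THEOREM 6. *Let $\mathbb R\subseteq\mathfrak M\subseteq\mathbb{TF}$, $n\ge1$, and $U\subseteq\mathbb R$. Then $U\in\mathfrak M\text{-REX}_{\rm freq}(1/n)$ iff there are recursive operators $T_1,\dots,T_n$ and $S_2,\dots,S_n$ satisfying the following conditions.*

(1) *For every $f\in\mathfrak M$, either $T_1(f)$ is total, or there is an $r\ge2$ such that $T_r(f)$ and $S_r(f)$ are total and $S_r(f)$ is bounded.*

(2) *For every $f\in U$ there is a $k$ such that, for all $y\ge k$ and $2\le r\le n$, each of the inequalities*
$$K(f[y],T_1(f)(y))\le k,\qquad K(f[y],T_r(f)(y))\le S_r(f)(y)$$
*holds whenever the operator values in it are defined.*

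*Proof.* By Proposition 3 we may work with teams of size $n$.

*Sufficiency.* If a number $k$ fails to satisfy (2) for a total function $f$, this is discovered from finitely many values in finite time. Let the monitor keep a candidate $k$, starting from 0. Whenever the candidate is found to fail, the monitor sends an error message and increases it by one. It accepts exactly the functions for which some $k$ works, and these include $U$.

Let $f\in\mathfrak M$ be accepted. Member 1 uses the current candidate as its size bound. Member $r\ge2$ uses the largest value of $S_r(f)$ found so far. By (1) and (2), the bound of some member converges to a number $k^*$ such that arbitrarily long prefixes of $f$ are computed by programs $i\le k^*$. One of these finitely many programs must compute $f$.

Following Freivalds and Wiehagen (1979), each member amalgamates the programs up to its bound that have not shown a convergent error. The member just described converges to a program for $f$.

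*Necessity.* Let $E$ be a monitor accepting $U$, and let a team of $n$ machines EX-identify $\operatorname{Acc}(E)\cap\mathfrak M$. On $f[t]$, order the machines by the time of their last mind change, earliest first, and break ties by index. Let $i_r(t)$ be the current hypothesis of the machine in place $r$.

If $f\in\operatorname{Acc}(E)\cap\mathfrak M$, the converging machines eventually occupy the first places in a fixed order. So $i_1(t)$ converges, and for some $r$ the sequence $i_r(t)$ converges to a program for $f$.

Define $T_r(f)(y)$ to be the least $t\ge y$ such that

- program $i_r(t)$ computes each value of $f[y]$ with complexity at most $t$, or
- $r=1$ and $f[t]\in E$.

For $r\ge2$, put $S_r(f)(y)=i_r(t)$ for this $t$.

Let $f\in\mathfrak M$. If $f\notin\operatorname{Acc}(E)$, then $T_1(f)$ is total. Otherwise choose $r$ so that $i_r(t)$ converges to a program for $f$. Then $T_r(f)$ is total, and if $r\ge2$, the function $S_r(f)$ is total and bounded. This proves (1).

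For (2), the inequalities with $r\ge2$ hold by definition. For the first inequality, choose $k$ beyond the last error message on $f$ and above the finitely many values of $i_1(t)$. Q.E.D.

For $n=1$ and $\mathfrak M=\mathbb{TF}$, this is a form of the Blum–Blum characterization. It has exactly the shape that Corollary 5 excludes for $n\ge2$. So the threshold 1/2 in that corollary is sharp for EX-frequency identification.

### 3.5. *Conclusions and Open Problems*

Reliability preserves every trade-off covered by Theorem 1. On all total functions and at frequencies at most 1/2, however, it puts learnability beyond every arithmetical description.

Kinber and Zeugmann (1991) also raised two questions suggested by the work of Chen (1981, 1982). Both have positive answers.

First, each class at one level of the hierarchies $\mathfrak M\text{-REX}^a$, $\mathfrak M\text{-RBC}^a$ ($a\in\mathbb N$), $\mathfrak M\text{-REX}_{\rm freq}(1/n)$, or $\mathfrak M\text{-RBC}_{\rm freq}(1/n)$ has a superclass in the next level but not in its own. Take its union with the closed class from Theorem 1, and use the closure of these reliable types under union (cf. Kinber and Zeugmann, 1985, 1991).

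Second, Chen (1982) proved that every class in $\mathrm{EX}^*$ can be $\mathrm{EX}^*$-identified with final programs bounded by a recursive function of the least program for the input. Apply this theorem to $\operatorname{Acc}(E)\cap\mathfrak M$, and attach the messages of $E$ as described after Definition 3. The final programs on accepted functions are unchanged, so the theorem holds for $\mathfrak M\text{-REX}^*$ as well.

Two matters are not settled here. By Propositions 1 and 3, Theorem 1 covers every choice of the left-hand type except $\mathrm{BC}^a_{\rm freq}(p)$ and $\mathrm{BC}^a_{\rm prob}(p)$ with $0<a<\infty$. We do not know whether all separations of these types also have closed witnesses. Moreover, Theorem 6 concerns EX only. A comparable description of reliable BC-frequency identification would be of interest, and Corollary 5 restricts the form it can take.

## SUMMARY

Each entry is the least $m$ for which reliable inference by teams of size $n$ under the row criterion is contained in reliable inference of size $m$ under the column criterion. The column may be read as a team, frequency, or probabilistic type. Here $a,b\in\mathbb N$ and $\mathbb R\subseteq\mathfrak M\subseteq\mathbb{TF}$.

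| | $\mathrm{EX}^b$ | $\mathrm{EX}^*$ | $\mathrm{BC}^b$ | $\mathrm{BC}^*$ |
|---|---|---|---|---|
| $\mathrm{EX}^a$ | $n(1+\lfloor a/(b+1)\rfloor)$ | $n$ | $n$ | 1 |
| $\mathrm{EX}^*$ | none | $n$ | $n$ | 1 |
| $\mathrm{BC}^a$ | none | none | $n(1+\lfloor a/(b+1)\rfloor)$ | 1 |
| $\mathrm{BC}^*$ | none | none | none | 1 |
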